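# Exact Kabsch Coresets Beyond Least Squares: A Classification of Continuous Monotone Losses in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kabsch coreset is a non-negatively weighted subset of $n$ marker pairs in $\mathbb R^d$ whose optimal rotations are also optimal for the full set. Nasser, Jubran and Feldman obtained such coresets of size independent of $n$ for the sum of squared distances. They asked about other cost functions, outliers, unknown matching and multiple bodies.

We consider the cost $\sum_i g(\|p_i-Rq_i\|^2)$ for every continuous non-decreasing loss $g$. In each dimension $d\ge3$, we prove that exact coresets of bounded size exist **if and only if $g$ is a polynomial**. The same holds when a translation is also estimated. This rules out the sum of distances and the usual M-estimators. For the rotation problem and a polynomial of fixed degree $m\ge2$, the optimal size is $(1+O(1/d))\,d^{2m}/(m!)^2$.

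The assumption $d\ge3$ is necessary: for rotations of the plane, two pairs always suffice for the sum of distances. We also give planar least-squares examples that need $n/2$ markers for two translating bodies, and all $n$ markers for nearest-neighbour matching.

## 1. Introduction and Motivation

A tracker that uses the coreset of Nasser, Jubran and Feldman [1] follows a few markers and still reports the rotation that it would have computed from all of them. The guarantee is for least squares, which is sensitive to outliers. One would like the same guarantee for a robust cost.

There is a reason to hope for this, because the coreset has to preserve only the *minimizer*. Suppose that we estimate only a translation, and that each marker contributes a differentiable, strictly convex cost. The gradients at the optimum sum to zero. By Carathéodory's theorem, so does a convex combination of $d+1$ of them, and these $d+1$ markers are an exact coreset.

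We have three aims.

(i) **Find the losses for which this remains possible when the body rotates.** For $d\ge3$, among continuous non-decreasing functions of the squared distance, they are exactly the polynomials (Theorem 9). For any other such loss, even approximate coresets cannot have a size independent of both $n$ and the accuracy.

(ii) **Determine the size when a coreset exists.** For rotations and each polynomial of fixed degree $m\ge2$, our upper and lower bounds agree as $d\to\infty$, including the leading constant (Theorem 11).

(iii) **Show that the threshold in the dimension is sharp.** For the sum of distances, two pairs suffice in the plane (Theorem 12). In $\mathbb R^3$ there are arbitrarily large inputs from which no pair can be removed (Corollary 10).

The lower bound uses a ring of markers. The identity is optimal, but it only barely beats a whole circle of rotations that turn the ring upside down. Each marker gains the same small amount from the identity, compared with its average cost on that circle. A coreset must therefore make the cost nearly constant on the circle. We show that a bounded number of markers can do this for all rings only if $g$ is a polynomial.

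**Scope.** The lower bounds concern worst-case inputs and non-negative weights. They do not exclude small coresets under a noise model, or coresets whose size grows with the accuracy.

## 2. Related Work and Comparison

**Pose estimation.** The least-squares rotation problem of Wahba [2] is solved by the Kabsch algorithm [3]. The coreset size stated in [1] is $r(d-1)+1$ for data of rank $r$. For more general costs, Jubran, Maalouf, Kimmel and Feldman [4] find a witness set of three pairs in $\mathbb R^3$ that yields a constant-factor approximation. Amir, Kovalsky and Dym [5] give a constant-factor algorithm for robust Procrustes alignment. Neither gives an exact coreset.

**Accurate coresets.** The survey [6] treats summaries that preserve the cost of *every* query, and uses points on a circle to rule them out for the 1-center problem. Such impossibility results do not apply to summaries that preserve only the optimum, as the translation example shows. Our upper bound for polynomials is the standard application of Carathéodory's theorem to coefficients, as in [1, 6] and in Tchakaloff's theorem [7].

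**Preserving the optimum.** Hanneke, Moran, Shlimovich and Yehudayoff [8] study this guarantee under the name of weighted data selection. They show that $2d$ examples suffice for linear regression, and Zhang [9] determines the threshold for vector-valued regression. Woodruff and Yasuda [10] give approximate versions for multiple $\ell_p$ regression. These problems are convex. We know of no earlier lower bound on exact coresets for rotations under a non-quadratic loss.

Table 1 summarizes the bounds. The number $D_m(d)\sim d^{2m}/(m!)^2$ is defined in Section 5.

| Problem | Loss $g(s)$ | Size of an exact coreset | Source |
|---|---|---|---|
| Rotation | $s$ | $O(d^2)$ | [1] |
| Rotation, $d\ge3$ | polynomial of degree $m\ge2$ | between $D_m(d-1)$ and $D_m(d)$ | Theorem 11 |
| Rotation or pose, $d\ge3$ | not a polynomial | unbounded | Theorem 9 |
| Rotation, $d=2$ | $\sqrt s$ | at most $2$ | Theorem 12 |

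*Table 1. All losses are continuous and non-decreasing, and $s$ is the squared distance.*

## 3. Warm up: Two Bodies and Unknown Matching

A *distribution* is a non-negative vector whose entries sum to one. It is *$k$-sparse* if at most $k$ entries are non-zero.

Suppose that each marker reports the displacement of one of two translating bodies, and we do not know which. Estimating the two translations by least squares is the 2-means problem. For one body in the plane, three markers suffice.

**Proposition 1.** *Let $p_1,\dots,p_n$ be the vertices of a regular polygon on the unit circle, where $n\ge4$ is even. If an optimal pair of 2-means centers is also optimal for a $k$-sparse distribution $w$, then $k\ge n/2$.*

*Proof.* Optimal clusters are arcs. Arcs of $xn$ and $(1-x)n$ points, with their means as centers, have cost
$$n-\frac{\sin^2(\pi x)}{n\,x(1-x)\sin^2(\pi/n)}.$$
On $(0,1)$ we have $\sin^2(\pi x)\le4x(1-x)$, with equality only at $x=1/2$. So the optimal centers have the form $\pm z$, where $1/\|z\|=(n/2)\sin(\pi/n)$.

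The weighted cost of any centers $\pm y$ is $1+\|y\|^2-2\sum_iw_i|\langle p_i,y\rangle|$. Since $y=z$ is optimal, scaling $z$ gives $\sum_iw_i|\langle p_i,z\rangle|=\|z\|^2$. Rotating $z$ then gives $\sum_iw_i|\langle p_i,v\rangle|\le\|z\|$ for every unit vector $v$.

Hence the Minkowski sum of the segments $[-w_ip_i,w_ip_i]$ lies in a disc of radius $\|z\|$. It has perimeter $4$ and at most $2k$ sides. Comparison with the inscribed regular $2k$-gon yields
$$k\sin\frac{\pi}{2k}\ \ge\ \frac n2\sin\frac\pi n .$$
The left side increases with $k$, so $k\ge n/2$. ∎

Next suppose that the matching is unknown, and each selected marker is matched to its nearest neighbour in the full reference set.

**Proposition 2.** *For every $n\ge2$ there is a set $P=\{p_1,\dots,p_n\}\subset\mathbb R^2$ with the following property. Whenever some $w_i=0$, some rotation minimizes $\sum_iw_i\,\mathrm{dist}(Rp_i,P)^2$ but does not minimize the unweighted sum.*

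*Proof.* Remove one vertex from a regular $(n+1)$-gon centered at the origin. The identity has cost zero. The rotation that takes $p_i$ to the missing vertex has weighted cost zero and positive unweighted cost. ∎

## 4. Kinematic Data with a General Loss

A *loss* is a continuous non-decreasing function $g:[0,\infty)\to\mathbb R$. An *input* is a finite list of pairs $(p_i,q_i)$ of points in $\mathbb R^d$, with repetitions allowed.

Let $X$ be either $SO(d)$, for the *rotation problem*, or the group of motions $T(q)=Rq+\mu$ with $R\in SO(d)$ and $\mu\in\mathbb R^d$, for the *pose problem*. For $T\in X$ put
$$\mathrm{cost}_w(T)=\sum_iw_i\,g\big(\|p_i-T(q_i)\|^2\big).$$
We write $\mathrm{cost}(T)$ when all weights equal one, and $\mathrm{OPT}$ for its minimum. Minima are attained, since projecting $\mu$ onto a sufficiently large ball increases no distance.

**Definition 3 (Coreset).** A distribution $w$ is an *exact coreset* if every minimizer of $\mathrm{cost}_w$ minimizes $\mathrm{cost}$. The loss is *$k$-reducible* on $X$ if, for every input and every $\varepsilon>0$, there is a $k$-sparse distribution $w$ such that every minimizer $T$ of $\mathrm{cost}_w$ has $\mathrm{cost}(T)\le\mathrm{OPT}+\varepsilon$.

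Moving all the $q_i$ by an element of $X$ only reparametrizes $X$, so a coreset remains valid as the body moves. If every input has an exact coreset of size $k$, then $g$ is $k$-reducible. We prove the lower bounds under this weaker assumption.

### 4.1 Restricting the motion

We use heavily repeated markers to confine the motion to a subgroup. A coreset may reweight these markers arbitrarily. Condition (b) below ensures that it gains nothing by doing so.

**Definition 4 (Clamp).** A finite, possibly empty, list $E$ of pairs *clamps* a compact set $Z\subseteq X$ if:

(a) the total cost $\Phi$ of $E$ is minimal exactly on $Z$, and is bounded away from its minimum outside every neighbourhood of $Z$;

(b) for all $A,A'\in Z$, there is a continuous map $X\to X$ that sends $A$ to $A'$ and preserves $\|p-T(q)\|$ for every $(p,q)\in E$.

For $2\le b\le d-1$ and $A\in O(b)$, put $\hat A=\mathrm{diag}(A,\det A,I_{d-b-1})$. Let $Z_b=\{\hat A:A\in O(b)\}$. We let $SO(3)$ act on the first three coordinates.

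**Lemma 5.** *Let $d\ge3$ and let $g$ be a non-constant loss. Then $SO(3)$ can be clamped. If $g$ is not concave, then $Z_b$ can be clamped for $2\le b\le d-1$.*

*Proof.* Let $r\ge0$ be the largest number with $g(r^2)=g(0)$. Take the pairs
$$(\pm re_1,0)\qquad\text{and}\qquad((r+1)e_j,e_j)\quad\text{for }j>b+1.\tag{1}$$
Each costs at least $g(0)$. They all cost $g(0)$ exactly when $\mu=0$ and $Re_j=e_j$ for $j>b+1$. Also, one of the first two pairs always costs at least $g(r^2+\|\mu\|^2)$. For $b=2$ this gives (a) for $SO(3)$, and the map $T\mapsto TA^{-1}A'$ gives (b).

Now suppose that $g$ is not concave. On some interval $[s_1,s_2]$ it drops below its chord. Subtract the chord from $g$ and add $\eta(s-s_1)(s_2-s)$. For small $\eta>0$, the result has an interior minimizer $c_0$. Thus, for some $\lambda$,
$$g(s)\ge g(c_0)+\lambda(s-c_0)+\eta(s-c_0)^2\qquad\text{on }[s_1,s_2].\tag{2}$$
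Monotonicity of $g$ gives $\lambda\ge0$.

Choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=c_0$ and $c_0\pm2\alpha\beta\in(s_1,s_2)$. For each $i\le b$, add the four pairs
$$(\pm\alpha e_i,\ \pm\beta e_{b+1}).\tag{3}$$
Their squared distances have mean $c_0+\|\mu\|^2$. For a suitable $\delta>0$, they lie in $[s_1,s_2]$ whenever $\|\mu\|\le\delta$. By (2), the four pairs then cost at least $4g(c_0)$. When $\mu=0$, equality holds exactly if $\langle e_i,Re_{b+1}\rangle=0$.

Repeat the first two pairs of (1) often enough that $\Phi\ge\Phi(I)+1$ whenever $\|\mu\|>\delta$. The minimizers of $\Phi$ are now exactly $Z_b$, and (a) follows by compactness.

For (b), let $\sigma$ be the reflection in coordinate $b+1$. Given $A,A'\in Z_b$, choose $j\in\{0,1\}$ so that $B=A^{-1}\sigma^jA'$ fixes $e_{b+1}$. The map $T\mapsto\sigma^jTB$ preserves $X$ and sends $A$ to $A'$. In every pair $(p,q)$ of (1) and (3) we have $\sigma p=p$ and $Bq=q$, so the distances are preserved. ∎

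Call a function on $Z$ *admissible* if it is a uniform limit of functions $\alpha\,g(\|p-T(q)\|^2)+\beta$ with $\alpha>0$.

**Lemma 6.** *Let $g$ be $k$-reducible on $X$, and let $Z\ne\{I\}$ be a clamped set that contains $I$. Let $f_1,\dots,f_n$ be admissible, and suppose that some positive combination of them has $I$ as its unique minimizer on $Z$. Then $I$ minimizes $\sum_i\nu_if_i$ on $Z$ for some $k$-sparse distribution $\nu$.*

*Proof.* First consider functions $h_i=\alpha_i\,g(\|p_i-T(q_i)\|^2)+\beta_i$ with rational $\alpha_i>0$, whose sum $H$ is not constant on $Z$. We claim that some minimizer of $H$ on $Z$ also minimizes a $k$-sparse convex combination of the $h_i$ on $Z$.

For an integer $K\ge1$, the function $K\Phi+H$ is the cost of an input, up to a positive factor and an additive constant. Choose a $k$-sparse $w^K$ whose minimizers are all within $1/K$ of optimal for $K\Phi+H$. Since $H$ is bounded below, (a) implies that these minimizers approach the set $\arg\min_ZH$ as $K\to\infty$.

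Pick a minimizer $T_K$ for $w^K$, and pass to a subsequence with $T_K\to A\in\arg\min_ZH$. For any $A'\in Z$, condition (b) gives motions $T'_K\to A'$ such that every pair of $E$ costs the same at $T'_K$ and at $T_K$.

Suppose that $w^K$ is supported on $E$ for infinitely many $K$. Then $T'_K$ is also a minimizer for $w^K$, so $A'$ minimizes $H$ on $Z$. As $A'$ was arbitrary, $H$ is constant on $Z$, a contradiction.

So for large $K$, the part of $\mathrm{cost}_{w^K}$ outside $E$ is a constant plus a positive multiple of $\sum_i\nu^K_ih_i$, where $\nu^K$ is a $k$-sparse distribution. Cancelling the contribution of $E$ gives
$$\sum_i\nu_i^Kh_i(T_K)\le\sum_i\nu^K_ih_i(T'_K).$$
A convergent subsequence of $\nu^K$ proves the claim.

Finally, approximate the terms of the given positive combination by such functions $h_i$, uniformly on $Z$. The points $A$ supplied by the claim tend to $I$. Another convergent subsequence of the distributions, followed by normalization, proves the lemma. ∎

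### 4.2 A ring of markers

For $c>\rho>0$ and $\ell\ge0$, define
$$G(t)=g(c-\rho\cos t),\qquad a_\ell(c,\rho)=\frac1{2\pi}\int_0^{2\pi}G(t)\cos(\ell t)\,dt .$$
Up to normalization, the $a_\ell$ are the Chebyshev coefficients of $g$ on $[c-\rho,c+\rho]$.

**Overview of the construction.** Let $v(\tau)=(\cos\tau)e_1+(\sin\tau)e_2$. The group $Z_2$ consists of two circles. The rotations $R_\theta$ fix $e_3$ and send $v(\tau)$ to $v(\tau+\theta)$. The flips $F_t$ reverse $e_3$ and send $v(\tau)$ to $v(t-\tau)$. We build markers whose costs on the flips are shifts of $G$, and whose cost at $I$ is slightly below $a_0$.

If $g$ is not concave, we clamp the motion to $Z_2$. If $g$ is concave, concavity itself pushes the optimum to $Z_2$.

We need one family of pairs. For unit vectors $x,y\in\mathbb R^b$ and $s_0\ge\rho(1-\langle x,y\rangle)$, put
$$p=\sqrt{\rho/2}\,x+he_{b+1},\qquad q=\sqrt{\rho/2}\,y+h'e_{b+1},$$
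where $(h-h')^2=s_0-\rho(1-\langle x,y\rangle)$ and $(h+h')^2=c-\rho$. Then
$$\|p-\hat Aq\|^2=\begin{cases}s_0+\rho\langle x,(I-A)y\rangle&\text{if }\det A=1,\\ c-\rho\langle x,Ay\rangle&\text{if }\det A=-1.\end{cases}\tag{4}$$

**Lemma 7.** *Let $d\ge3$ and let $g$ be $k$-reducible on $X$. For all $c>\rho>0$, among any $k$ consecutive indices $\ell\ge2$ there is one with $a_\ell(c,\rho)=0$.*

*Proof.* We may assume that $G$ is not constant, so $G(0)<a_0<G(\pi)$. For each small $\eta>0$ we will find a distribution $\nu$ on at most $k$ angles $t_j$ such that
$$\Big|a_\ell\sum_j\nu_je^{\mathrm i\ell t_j}\Big|\le\eta\qquad\text{for all }\ell\ge2.\tag{5}$$
By compactness, (5) then holds with $\eta=0$ for some such distribution. The sum in (5) cannot vanish for $k$ consecutive values of $\ell$, by the Vandermonde determinant, and the lemma follows.

In both cases below we take $t_j=2\pi j/N$ for $j=1,\dots,N$. Note that $\frac1N\sum_jG(t-t_j)\to a_0$ uniformly in $t$ as $N\to\infty$.

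*Case 1: $g$ is not concave.* Let $s_0$ be the largest solution of $g(s_0)=a_0-\eta$. Use (4) with $b=2$ and $x=y=v(t_j/2)$. The cost $f_j$ of this pair satisfies
$$f_j(R_\theta)=g\big(s_0+\rho(1-\cos\theta)\big),\qquad f_j(F_t)=G(t-t_j).$$
For large $N$, the identity is the unique minimizer of $\sum_jf_j$ on $Z_2$. Lemmas 5 and 6 give a $k$-sparse $\nu$ with
$$\sum_j\nu_jG(t-t_j)-(a_0-\eta)\ge0\qquad\text{for all }t.$$
This non-negative function has mean $\eta$. Its Fourier coefficients therefore have modulus at most $\eta$, which is (5).

*Case 2: $g$ is concave.* We work on $Z=SO(3)$. A concave function has a second-order Taylor expansion almost everywhere. So we can choose $\gamma\in(0,\pi)$ at which $G$ has such an expansion and $a_0-\eta<G(\gamma)<a_0$. For some $L>0$,
$$G(\gamma+\theta)+G(\gamma-\theta)-2G(\gamma)\ge-L(1-\cos\theta)\qquad\text{for all }\theta.\tag{6}$$

Choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=c$ and $2\alpha\beta=\rho$. Take the $2N$ ring pairs
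$$p=\alpha\,v\big((t_j\pm\gamma)/2\big),\qquad q=\beta\,v\big((t_j\mp\gamma)/2\big).$$
They cost $G(\theta\mp\gamma)$ at $R_\theta$ and $G(t-t_j)$ at $F_t$. Put $\kappa=(a_0-G(\gamma))/2$. Fix $N$ so large that their average cost on every flip is at least $G(\gamma)+\kappa$.

Every function $-\langle x,Ry\rangle$ with $x,y\ne0$ is admissible. To see this, choose $s>0$ with $g'(s)>0$, and use pairs $(p,q)$ in the directions $x,y$ with $\|p\|^2+\|q\|^2=s$ and $q\to0$. We add the four functions
$$\lambda_x(R)=-\langle x+he_3,R(x-he_3)\rangle,\qquad x\in\{\pm e_1,\pm e_2\},$$
where $2h^2=1+\delta$ and $0<\delta<\kappa/L$. Their average is $h^2R_{33}-(R_{11}+R_{22})/2$. For each $x$, the function $\lambda_x(F_t)-\lambda_x(I)$ is a trigonometric polynomial of degree one with mean $-\delta$.

Let $H$ be the average ring cost plus $L$ times the average of the $\lambda_x$. By (6),
$$H(R_\theta)-H(I)\ge\tfrac L2(1-\cos\theta),\qquad H(F_t)-H(I)\ge\kappa-L\delta>0.\tag{7}$$

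The value $H(R)$ is a concave function of the block-diagonal part of $R$, with blocks of sizes $2$ and $1$. Using Euler angles, write $R=R_{\theta_1}UR_{\theta_2}$, where $U$ is a rotation about $e_1$ by an angle $\psi$. The block-diagonal part of $U$ is $\omega I+(1-\omega)F_0$, with $\omega=(1+\cos\psi)/2$. Hence, for some $\theta$ and $t$,
$$H(R)\ge\omega H(R_\theta)+(1-\omega)H(F_t),$$
and $R=R_\theta$ if $\omega=1$. By (7), $I$ is the unique minimizer of $H$ on $SO(3)$.

Lemmas 5 and 6 give a $k$-sparse convex combination $f$ of our functions such that $\Psi(t)=f(F_t)-f(I)\ge0$. Let $W$ be its total weight on the ring. The mean of $\Psi$ is
$$W\big(a_0-G(\gamma)\big)-(1-W)\delta .$$
This is non-negative, so $W>0$. It is also at most $W\eta$. Only the ring contributes to the Fourier coefficients of $\Psi$ with $\ell\ge2$. Dividing by $W$ gives (5). ∎

### 4.3 From vanishing coefficients to polynomials

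The vanishing index in Lemma 7 may depend on the interval. The situation resembles the theorem of Corominas and Sunyer Balaguer [11], in which some derivative of a smooth function vanishes at each point. Here $g$ is only continuous. In place of its derivatives, we use the classical recurrences between neighbouring circular harmonics.

**Lemma 8.** *Let $g$ be continuous on $[0,\infty)$. Suppose that for all $c>\rho>0$, any $k$ consecutive indices $\ell\ge2$ include one with $a_\ell(c,\rho)=0$. Then $g$ is a polynomial of degree at most $k$.*

*Proof.* For smooth $g$, let $a'_\ell$ denote the corresponding coefficients of $g'$. Differentiation and integration by parts give, for $\ell\ge1$,
$$\partial_\rho a_\ell=-\tfrac12(a'_{\ell-1}+a'_{\ell+1}),\qquad \tfrac\ell\rho\,a_\ell=-\tfrac12(a'_{\ell-1}-a'_{\ell+1}).$$
Since $a'_\ell=\partial_ca_\ell$, we obtain
$$\partial_ca_{\ell-1}=-\Big(\partial_\rho+\frac\ell\rho\Big)a_\ell,\qquad \partial_ca_{\ell+1}=-\Big(\partial_\rho-\frac\ell\rho\Big)a_\ell .\tag{8}$$
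By locally uniform approximation, (8) holds for every continuous $g$, with derivatives in the weak sense, on the domain $\Omega=\{c>\rho>0\}$.

Suppose that $a_\ell$ and $a_{\ell'}$ vanish on an open rectangle in $\Omega$, where $1\le\ell<\ell'$. We claim that all the coefficients between them vanish there too. By (8), both partial derivatives of $\rho^{\ell+1}a_{\ell+1}$ are zero on the rectangle. So $a_{\ell+1}=C\rho^{-\ell-1}$ for a constant $C$. Repeated use of the second identity in (8) gives
$$\partial_c^{\,j}a_{\ell+1+j}=2^j(\ell+1)\cdots(\ell+j)\,C\rho^{-\ell-1-j}.$$
Taking $j=\ell'-\ell-1$ shows that $C=0$. The claim follows by induction.

Fix $n\ge k+1$. By assumption, $\Omega$ is covered by the finitely many relatively closed sets
$$\{a_\ell=a_{\ell'}=0\},\qquad n-k<\ell\le n<\ell'\le n+k .$$
Every non-empty open subset of $\Omega$ thus contains a rectangle that lies in one of them. By the claim, $a_n$ vanishes on a dense set, and by continuity it vanishes on $\Omega$.

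So $g$ is a polynomial of degree at most $k$ on every compact interval in $(0,\infty)$. It is therefore such a polynomial on $[0,\infty)$. ∎

These lemmas give the classification.

**Theorem 9.** *Let $d\ge3$, and let $g$ be continuous and non-decreasing. For both the rotation problem and the pose problem, the following are equivalent:*

1. *There is a $k$ such that every input has an exact coreset of size at most $k$.*
2. *The loss $g$ is $k$-reducible for some $k$.*
3. *The loss $g$ is a polynomial.*

*Proof.* Statement 1 implies statement 2 by definition, and statement 2 implies statement 3 by Lemmas 7 and 8.

If $g$ is a polynomial, the cost of each pair is a polynomial of bounded degree in the entries of $R$ and $\mu$. By Carathéodory's theorem, the mean of their coefficient vectors is a convex combination of a bounded number of them. These weights preserve the cost up to a positive factor, which gives statement 1. ∎

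In particular, bounded exact coresets are impossible for every non-constant loss with $g(s)=o(s)$ as $s\to\infty$. This includes the Huber, Cauchy and Tukey losses and truncated least squares.

**Corollary 10.** *Let $d\ge3$, and let $z>0$ be any number that is not an even integer. For the rotation cost $\sum_i\|p_i-Rq_i\|^z$, there are arbitrarily large inputs in which every exact coreset uses all the pairs.*

*Proof.* By Theorem 9, some input has a smallest exact coreset $w$ of arbitrarily large size. Form a new input from the pairs $w_i^{1/z}(p_i,q_i)$ with $w_i>0$. Its cost is $\mathrm{cost}_w$. An exact coreset for it that omitted a pair would give a smaller exact coreset for the original input. ∎

## 5. Polynomial Losses: The Size of the Coreset

For $b\ge3$, let $h_\ell(b)=\binom{b+\ell-1}{\ell}-\binom{b+\ell-3}{\ell-2}$ be the dimension of the space of spherical harmonics of degree $\ell$ in $\mathbb R^b$. Put
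$$D_m(b)=\sum_{\ell=0}^mh_\ell(b)^2\quad(b\ge3),\qquad D_m(2)=2m+1 .$$

Let $Y_\ell(x)$ be the column vector of an orthonormal basis of these harmonics. Define matrices $\pi_\ell(A)$ by $Y_\ell(Ax)=\pi_\ell(A)Y_\ell(x)$. We use two standard facts; see [12, Chapter 1].

**(H1)** Let $b\ge2$, and let $\Gamma$ be a polynomial of degree at most $m$. For unit vectors $x,y$,
$$\Gamma(\langle x,y\rangle)=\sum_{\ell=0}^m\gamma_\ell\,Y_\ell(x)^TY_\ell(y),$$
where $\gamma_\ell$ is a positive multiple of $\int_{-1}^1\Gamma^{(\ell)}(u)(1-u^2)^{\ell+(b-3)/2}\,du$. This is the addition theorem together with Rodrigues' formula.

**(H2)** For $b\ge3$, the $\pi_\ell$ are inequivalent, absolutely irreducible representations of $SO(b)$. By Schur orthogonality, their entries are linearly independent on each component of $O(b)$, and have mean zero there when $\ell\ge1$.

**Overview of the lower bound.** We clamp the motion to $Z_{d-1}$ and make the cost constant on its entire second component. Convexity makes the identity the unique optimum on the first component. A coreset then has to cancel every non-constant harmonic on the second.

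**Theorem 11.** *Let $d\ge3$, and let $g$ be a polynomial of degree $m\ge2$ that is non-decreasing on $[0,\infty)$. Let $k$ be the least size that suffices for exact coresets of all inputs to the rotation problem. Then*
$$D_m(d-1)\le k\le D_m(d).$$
*In particular, $k=(1+O(1/d))\,d^{2m}/(m!)^2$ for fixed $m$.*

*Proof.* By (H1), the cost of every pair is a linear combination of the entries of $\pi_0(R),\dots,\pi_m(R)$. Modulo constants, these span a space of dimension $D_m(d)-1$. Carathéodory's theorem gives the upper bound.

For the lower bound, put $b=d-1$, $D=D_m(b)$ and $\rho=1$. The leading coefficient of $g$ is positive. So we can choose $c\ge3$ such that $g',\dots,g^{(m)}$ are all positive on $[c-3,\infty)$. In particular, $g$ is strictly convex there, and Lemma 5 clamps $Z_b$. Let $\Gamma(u)=g(c-u)$. By (H1), $\gamma_1,\dots,\gamma_m$ are non-zero.

*Choice of the markers.* For $b\ge3$, let $M$ be the set of all pairs $(x,y)$ of unit vectors in $\mathbb R^b$. For $b=2$, take only the pairs with $x=y$. Consider the function $A\mapsto\Gamma(\langle x,Ay\rangle)$ on the component $\det A=-1$. Its mean $\bar\Gamma$ does not depend on $(x,y)$. Let $V(x,y)\in\mathbb R^{D-1}$ be the coefficient vector of its non-constant part.

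For $b\ge3$, by (H1) and (H2), this vector is $\big(\gamma_\ell Y_\ell(x)Y_\ell(y)^T\big)_{\ell=1}^m$. For $b=2$ and $x=y=v(\tau/2)$, it is $(2a_\ell\cos\ell\tau,\,2a_\ell\sin\ell\tau)_{\ell=1}^m$, with all $a_\ell\ne0$.

In both cases, the coordinates of $V$ are linearly independent analytic functions of mean zero on the connected manifold $M$. No non-zero linear functional can therefore be non-negative on $V(M)$. So the origin is interior to the convex hull of finitely many vectors $V_i=V(x_i,y_i)$.

The determinant of $D-1$ such vectors is a non-zero analytic function of their parameters. After a small perturbation, every $D-1$ of the $V_i$ are linearly independent and the origin is still interior. Fix a strictly positive distribution $u$ with $\sum_iu_iV_i=0$.

*The optimum.* For small $\eta>0$, choose $s_0\in(c-1,c+1)$ with $g(s_0)=\bar\Gamma-\eta$. Since $s_0\ge2$, the pairs in (4) exist for all $(x_i,y_i)$. Let $f_i$ be their costs. When $\det A=-1$, we have $\sum_iu_if_i(\hat A)=\bar\Gamma$. When $\det A=1$, we claim that
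$$\sum_iu_i\,g\big(s_0+\langle x_i,(I-A)y_i\rangle\big)\ge g(s_0),\tag{9}$$
with equality only for $A=I$.

For $b=2$, this holds term by term because $x_i=y_i$. For $b\ge3$, the degree-one coordinates of $V$ show that $\sum_iu_ix_iy_i^T=0$ and that the matrices $x_iy_i^T$ span $\mathbb R^{b\times b}$. The arguments of $g$ in (9) thus have weighted mean $s_0$, and they all equal $s_0$ only if $A=I$. They are at least $c-3$, so strict convexity proves the claim. Hence $I$ is the unique minimizer of $\sum_iu_if_i$ on $Z_b$.

*The coreset.* Lemma 6 gives a $k$-sparse distribution $\nu$ with
$$\sum_i\nu_i\,\Gamma(\langle x_i,Ay_i\rangle)\ge\bar\Gamma-\eta\qquad\text{whenever }\det A=-1 .$$
Let $\eta\to0$ and pass to a limit of these distributions. The limiting function is at least $\bar\Gamma$ and has mean $\bar\Gamma$, so it is constant. Thus $\sum_i\nu_iV_i=0$. Since every $D-1$ of the $V_i$ are independent, $k\ge D$. ∎

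The upper bound can be attained in one pass, by running the streaming mean coreset of [1] on the coefficient vectors.

## 6. An Exception in the Plane

The ring construction turns the body upside down, which requires a third dimension. For rotations of the plane, the classification fails.

**Theorem 12.** *For $R\in SO(2)$ and the cost $\sum_j\|p_j-Rq_j\|$, every input has an exact coreset of at most two pairs.*

*Proof.* Discard the pairs with $p_j=0$ or $q_j=0$, whose cost is constant. If none remain, any single pair is a coreset. Otherwise rotate the $q_j$ so that the identity is optimal. If $p_j=q_j$ for some $j$, that pair alone is a coreset. So assume that $u_j=\|p_j-q_j\|>0$ for all $j$, and scale the input so that $\sum_ju_j=1$.

Identify the plane with $\mathbb C$, and write
$$-\mathrm i\,\frac{p_j+q_j}{p_j-q_j}=s_j\pm\mathrm ic_j,\qquad c_j\ge0.$$
Here $(s_j,c_j)\ne(0,1)$, because $p_j,q_j\neq0$. For $(x,y)=(\cos\frac\theta2,\sin\frac\theta2)$ we have
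$$|p_j-e^{\mathrm i\theta}q_j|=u_jN_j(x,y),\qquad N_j(x,y)=\|(x+s_jy,\ c_jy)\|.$$
By optimality and homogeneity,
$$\sum_ju_jN_j(x,y)\ge\|(x,y)\|\qquad\text{for all }(x,y)\in\mathbb R^2.\tag{10}$$
Equality holds at $(1,0)$, and differentiating there gives $\sum_ju_js_j=0$.

Now maximize $\sum_jw_jc_j$ over distributions $w$ with $\sum_jw_js_j=0$. Let $c^*$ be the optimal value and $w$ an optimal vertex. Its support is either one index with $s_j=0$, or two indices whose $s_j$ have opposite signs. Linear programming duality gives a $\lambda^*$ with $c_j\le c^*+\lambda^*s_j$ for all $j$, with equality on the support of $w$.

Whenever $c_j\le\beta+\lambda s_j$ for all $j$, we have $N_j(\beta,\lambda)\le(\beta+\lambda s_j)\sqrt{1+\lambda^2}$, and therefore
$$\sum_ju_jN_j(\beta,\lambda)\le\beta\sqrt{1+\lambda^2}.\tag{11}$$
If $\lambda\ne0$, then (10) and (11) force $\beta\ge1$. Such pairs $(\beta,\lambda)$ exist arbitrarily close to $(c^*,\lambda^*)$, so $c^*\ge1$.

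Give pair $j$ a weight proportional to $w_j/u_j$. For a unit vector $(x,y)$, the triangle inequality gives
$$\sum_jw_jN_j(x,y)\ge\|(x,c^*y)\|\ge1,$$
with equality at the identity, where $y=0$.

Suppose that equality also holds at a point with $y\ne0$. Then $c^*=1$, so $w$ has two indices in its support. Equality in the triangle inequality makes the two vectors $(x,y)+s_jy(1,\lambda^*)$ parallel. As the two values of $s_j$ differ, this gives $y=\lambda^*x$. By (11) with $(\beta,\lambda)=(1,\lambda^*)$, the full cost at this rotation is at most $1$. So it too is optimal for the full input. ∎

## 7. Conclusion

In dimension three and higher, the exact guarantee of the Kabsch coreset extends to polynomial losses and to no other continuous non-decreasing loss. In the worst case, a tracker that minimizes a robust cost over a bounded number of weighted markers must accept an error. The same is true for least squares with two translating bodies or with nearest-neighbour matching.

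Three questions remain. For $d=3$ and growing degree $m$, Theorem 11 leaves a gap between $2m+1$ and $\binom{2m+3}{3}$. Theorem 9 gives no rate at which approximate coresets must grow as the error tends to zero. Finally, we do not know exactly which losses have bounded coresets in the plane.

## References

[1] S. Nasser, I. Jubran and D. Feldman. Coresets for kinematic data: from theorems to real-time systems. arXiv:1511.09120.

[2] G. Wahba. A least squares estimate of satellite attitude. *SIAM Review* 7(3):409, 1965.

[3] W. Kabsch. A solution for the best rotation to relate two sets of vectors. *Acta Crystallographica A* 32(5):922–923, 1976.

[4] I. Jubran, A. Maalouf, R. Kimmel and D. Feldman. Provably approximated point cloud registration. *ICCV*, 2021.

[5] T. Amir, S. Kovalsky and N. Dym. Symmetrized robust Procrustes: constant-factor approximation and exact recovery. arXiv:2207.08592.

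[6] I. Jubran, A. Maalouf and D. Feldman. Introduction to coresets: accurate coresets. arXiv:1910.08707.

[7] V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques* 81:123–134, 1957.

[8] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

[9] G. Zhang. Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254.

[10] D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432.

[11] E. Corominas and F. Sunyer Balaguer. Condiciones para que una función infinitamente derivable sea un polinomio. *Revista Matemática Hispano-Americana* 14:26–43, 1954.

[12] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.
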